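# On the Complexity of Approximating the Optimal Communication Tree in Euclidean Space with a Given Spread of Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—For $n$ points in $\mathbb R^d$, with edge weights equal to the $s$th powers of the distances, we look for a spanning tree of least cost, where each vertex pays for its heaviest edge. The numbers $d\ge3$ and $s>1$ are fixed. Let the edge weights of the minimal span lie in $[a,b]$, and put $\theta=(d-1)(1-1/s)$. We construct a $(1+\varepsilon)$-approximate solution in time $2^{O((b/a)^\theta/\varepsilon^{d-1})}n^{O(1)}$. For fixed $\varepsilon$ and arbitrary $b/a$, we construct one in time $2^{O(n^{\theta/(1+\theta)})}$. The powers of $b/a$, $1/\varepsilon$, and $n$ in these exponents cannot be lowered unless 3-SAT with $t$ clauses is solvable in time $2^{O(t^\gamma)}$ for some $\gamma<1$.

Keywords: *communication tree, symmetric connectivity, approximation scheme, inapproximability*

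## INTRODUCTION

A sensor transmitting to distance $r$ spends energy of order $r^s$, where usually $s\ge2$. Two sensors can exchange messages when each reaches the other. Hence, if the network communicates along a spanning tree, every sensor pays for its longest edge. Minimizing the total payment is known as the optimal communication tree problem, or Min-Power Symmetric Connectivity.

Erzin, Plotnikov, and Shamardin [12] related the accuracy of the minimal span (minimum spanning tree) to the interval $[a,b]$ containing its edge weights. Their estimate tends to $2b/(a+b)$ as the number of vertices grows. They also proved that constructing a $1.00048$-approximate solution in an arbitrary graph is NP-hard.

Polynomial algorithms with accuracy $5/3+\varepsilon$ and expected accuracy $3/2+\varepsilon$ appear in [3] and [14] respectively. Exact parameterized algorithms are given in [6]. For sensors in three-dimensional space, the problem is APX-hard for every $s>1$ [13]. The APX-hardness of the version with one-way links was shown earlier in [10]. These geometric reductions use chains of densely placed sensors, so the *spread* $\rho=b/a$ of their instances is unbounded.

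This suggests a question joining the two results of [12], which we have not found in the literature. *How large must $b/a$ be before a network in Euclidean space becomes hard to approximate?*

We answer it for all fixed $d\ge3$ and $s>1$. Put $\theta=(d-1)(1-1/s)$. We give a $(1+\varepsilon)$-approximate algorithm with running time $2^{O(\rho^\theta/\varepsilon^{d-1})}n^{O(1)}$. For fixed $\varepsilon$, we give another with running time $2^{O(n^{\theta/(1+\theta)})}$ regardless of the spread. All three powers are optimal under a weak form of the exponential time hypothesis (Hypothesis H in Section 1). For squared distances in $\mathbb R^3$, the running times are

$$2^{O((b/a)/\varepsilon^2)}\,n^{O(1)}\qquad\text{and}\qquad 2^{O(\sqrt n)}.$$

In this case a polynomial approximation scheme exists for $b/a=O(\log n)$. Under Hypothesis H, none exists for $b/a\le(\log n)^{1+\delta}$, whatever $\delta>0$.

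Several of our tools are borrowed. The algorithm uses the shifted dissection of [4] and the rank method of [8]. Expressing the cost of connection by the numbers of components at different scales is familiar from [9]. The reduction follows [10, 13] in representing a vertex covering problem by chains of sensors. It packs the chains into a small cube as in [7], a device applied to approximation schemes in [15]. The main new step is an auxiliary problem in which connectivity at each scale is checked only inside boxes proportional to that scale.

## 1. STATEMENT OF THE PROBLEM AND COMPLEXITY ANALYSIS

Fix $d\ge3$ and $s>1$. The constants in $O(\cdot)$ may depend on them, and logarithms are binary. Let $V\subset\mathbb R^d$ consist of $n\ge2$ distinct points, called *sensors*. Every pair $uv$ may serve as an edge, with length $|uv|$ and weight $|uv|^s$. For a set $F$ of edges, put

$$W(F)=\sum_{v\in V}\ \max_{uv\in F}|uv|^s,$$

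where an empty maximum is zero. We study the problem

$$W(T)\to\min_T \tag{1}$$

over the spanning trees $T$ on $V$, and denote its optimum by $W^*$. Arithmetic operations on coordinates and weights are counted at unit cost.

Let $P$ be a minimal span and $C$ its weight. Let $a$ and $b$ be its least and greatest edge weights, so that $a^{1/s}$ is the least distance between sensors. Put $\rho=b/a$ and $\theta=(d-1)(1-1/s)$. Every spanning tree satisfies [12, Lemma 3]

$$\sum_{e\in T}|e|^s\le W(T)\le2\sum_{e\in T}|e|^s. \tag{2}$$

Hence $b\le C\le W^*\le2C$.

We begin with lower bounds. The first lemma is a form of the cube wiring theorem of [7].

**Lemma 1.** *Call the points of $\{0,4,\dots,4(k-1)\}^{d-1}$ sites. For every permutation $\pi$ of the sites, we can find in polynomial time a height $D=O(k)$ and disjoint paths in the integer lattice of $\mathbb R^d$ joining $(z,0)$ to $(\pi(z),D)$ for all sites $z$. Each path has length $O(k)$, and its interior lies strictly between the heights $0$ and $D$.*

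*Proof.* Every permutation of a grid of side $k$ and fixed dimension can be realized in $O(k)$ rounds, each exchanging some disjoint pairs of neighboring sites. The rounds can be found in polynomial time [2].

Allot four units of height to each round. A path at a site taking part in no exchange goes straight up. To exchange $z$ and $z'$, choose a coordinate unit vector $f\in\mathbb R^{d-1}$ orthogonal to $z'-z$, which exists because $d\ge3$. Measuring height from the start of the round, use the polygonal lines

$$(z,0),\ (z,1),\ (z+f,1),\ (z'+f,1),\ (z'+f,3),\ (z',3),\ (z',4)$$

and

$$(z',0),\ (z',2),\ (z,2),\ (z,4).$$

They are disjoint. Their projections stay within distance 1 of the segment $zz'$, so they avoid the other paths as well. Lemma 1 is proved. □

Denote by $\tau(G)$ the least size of a vertex covering of a graph $G$.

**Lemma 2.** *Let $G$ be a graph with $N$ vertices, edge set $E\ne\varnothing$, and degrees at most 3. Put $K=N^{1/(d-1)}$. For all integers $M\ge2$ and $q\ge1$, we can construct in time polynomial in $N$, $M$, and $q$ an instance of Problem* (1) *with*

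$$a=M^{-s},\qquad b=1,\qquad q\le n=O(qNKM),$$

$$W^*=na+(1-a)\,q\,\bigl(|E|+\tau(G)\bigr). \tag{3}$$

*Proof.* First let $q=1$, and take a sufficiently large $k=O(K)$. Assign to the vertices $x$ of $G$ distinct sites $o_x$ with all coordinates congruent to 20 modulo 48. For each edge at $x$, draw an *arm* at height 0 from $o_x$ to a different one of the sites

$$o_x+(20,0,\dots),\qquad o_x+(-12,16,\dots),\qquad o_x+(-12,-16,\dots),$$

where the omitted coordinates are zero. Draw also a *stem* from $(o_x,0)$ to $(o_x,-1)$. The stem and the arms form the *junction* of $x$, with center $(o_x,0)$. Connect the lower ends of all stems by lattice paths at height $-1$ of total length $O(NK)$. These paths and the stems form the *backbone*.

Assign disjoint pairs of neighboring sites to the edges of $G$. Using Lemma 1, lead the outer ends of the two arms of each edge to its pair of sites at height $D$, and join them there by a segment. The resulting line, including both arms, is the *cable* of the edge. We call the cables and the backbone *curves*. Their total length is $O(NK)$.

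Points of different curves are at distance at least 1 unless they belong to the same junction. For points outside the arms, this holds because they lie on disjoint lattice paths. The arms lie at height 0, and the only other parts strictly between the heights $-1$ and $1$ are the stems and the vertical segments at the outer ends of arms. Different junctions are at least 8 apart, and an arm is at distance 20 from the outer ends of the other arms of its junction. This proves the claim.

Enlarge the picture four times, and remove from each arm the part at distance less than 1 from the center. The centers remain in the backbone. The cosine of the angle between two arms of a junction is at most $-7/25$. Therefore:

* different curves are at distance at least 1, and each cable is at distance exactly 1 from two centers;
* two arms of one junction are at distance at least $\sqrt{2+14/25}=8/5$;
* points of different curves at distance less than 4 belong to one junction.

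All segments have integer lengths. Place sensors along them with step $1/M$. The sensors on the lattice paths belong to $M^{-1}\mathbb Z^d$, and each arm meets its lattice path at a right angle. Thus the least distance between sensors is $1/M$. We obtain $a=M^{-s}$, $b=1$, and $n=O(NKM)$.

Take a least vertex covering. Join the consecutive sensors on each curve, and join each cable by a unit edge to the center of a vertex covering its edge. At most $|E|+\tau(G)$ sensors pay 1, and the others pay $a$. This gives the upper bound in (3).

Conversely, take a spanning tree $T$, and let $r_v$ be the length of its longest edge at $v$. Call an edge of $T$ between different curves a *link*. A link is *long* if its length is at least 4, and *short* otherwise. Let $S$ be the set of ends of links. For $v\in S$ we have $r_v\ge1$, and so $r_v^s-a\ge(1-a)r_v$. Every other sensor pays at least $a$. It remains to show that

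$$\sum_{v\in S}r_v\ge|E|+\tau(G). \tag{4}$$

Let $l$ be the number of long links. They form a forest and so have at least $l$ ends. Hence

$$\sum_{v\in S}r_v\ge\sum_{v\in S}\min\{r_v,2\}+2l. \tag{5}$$

Let $U$ be the set of vertices whose junctions contain short links. For $x\in U$, let $t_x$ be the number of arms at $x$ carrying ends of short links. This junction contributes at least $t_x+1$ to the sum on the right of (5). That is clear if the stem also carries such an end. Otherwise $t_x\ge2$, and the contribution is at least $8t_x/5\ge t_x+1$.

Let $E'$ be the set of edges whose cables carry ends of short links. Then $\sum_{x\in U}t_x\ge|E'|$. Since $U$ covers $E'$, we also have $\tau(G)\le|U|+|E\setminus E'|$. The links connect all curves, so they contain a tree on the set of curves. Root it at the backbone. The link from each cable of $E\setminus E'$ to its predecessor is long, whence $l\ge|E\setminus E'|$. The right side of (5) is therefore at least

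$$|U|+|E'|+2|E\setminus E'|\ge\tau(G)+|E|,$$

which proves (4).

For $q>1$, put $q$ copies of the construction side by side, far enough apart to keep the above distance bounds. Join consecutive backbones by lattice paths of length $O(K)$ at the lowest height. The same proof applies to the disjoint union of $q$ copies of $G$. Lemma 2 is proved. □

We use the following consequence of the PCP theorem with proofs of almost linear length [11] and the linear-size reductions of [1, 16]. There are a constant $\eta>0$ and a polynomial algorithm that transforms a 3-CNF formula with $t$ clauses into a number $\tau_0$ and a graph $G$ with degrees at most 3 and $N\le t(\log t)^{O(1)}$ vertices, such that

$$\tau(G)\le\tau_0\ \text{ if the formula is satisfiable},\qquad \tau(G)\ge\tau_0+\eta N\ \text{ otherwise}. \tag{6}$$

**Hypothesis H.** *There is no $\gamma<1$ for which 3-SAT with $t$ clauses is solvable in time $2^{O(t^\gamma)}$.*

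Under this hypothesis, the cases in (6) cannot be distinguished in time $2^{O(N^\gamma)}$ with $\gamma<1$.

By (3), the values of $W^*$ in the two cases are separated by a known interval of length at least $q\eta N/2$, while $W^*=O(qN(1+KM^{1-s}))$. So there is a constant $\varepsilon_0=\varepsilon_0(d,s)\in(0,1)$ such that a $(1+\varepsilon)$-approximate solution distinguishes the cases whenever

$$\varepsilon\le\varepsilon_0\min\{1,\ M^{s-1}/K\}. \tag{7}$$

Take $q=1$ and recall that $\rho=M^s$. Given $\kappa\ge0$, put

$$M=\max\{2,\lceil K^{1/(s-1+s\kappa)}\rceil\},\qquad \varepsilon=\varepsilon_0\rho^{-\kappa}.$$

Then (7) holds, and $\rho^\theta/\varepsilon^{d-1}=O(M^{(s-1+s\kappa)(d-1)})=O(N)$. For $\kappa=0$ we have, in addition, $n=O(NM^s)=O(N^{1+1/\theta})$, that is, $n^{\theta/(1+\theta)}=O(N)$. Finally, the choice $M=2$, $\varepsilon=\varepsilon_0/K$ satisfies (7) and gives $\varepsilon^{-(d-1)}=O(N)$. In all cases $n$ is polynomial in $N$. We arrive at

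**Theorem 1.** *Let $d\ge3$, $s>1$, $\gamma<1$, and $\kappa\ge0$. Under Hypothesis* H, *no algorithm constructs a $(1+\varepsilon)$-approximate solution to Problem* (1)

(a) *for $\varepsilon=\varepsilon_0\rho^{-\kappa}$, in time $2^{O((\rho^\theta/\varepsilon^{d-1})^\gamma)}n^{O(1)}$;*

(b) *for $\rho=2^s$ and every given $\varepsilon\in(0,1)$, in time $2^{O(\varepsilon^{-\gamma(d-1)})}n^{O(1)}$;*

(c) *for $\varepsilon=\varepsilon_0$, in time $2^{O(n^{\gamma\theta/(1+\theta)})}$.*

The case $\kappa=0$ of (a) concerns fixed accuracy. The cases $\kappa>0$ show that the product of $\rho^\theta$ and $\varepsilon^{-(d-1)}$ cannot be replaced by their sum.

**Remark 1.** The reduction from (6) is linear. An algorithm with $o(\rho^\theta/\varepsilon^{d-1})$ in the exponent would thus distinguish the cases in time $2^{o(N)}$, contrary to the gap version of the exponential time hypothesis used in [15]. We assume only Hypothesis H because refutations of the exponential time hypothesis have been announced. See [5], where a weakened hypothesis is used for the same reason.

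## 2. AN AUXILIARY PROBLEM AND ITS ACCURACY ESTIMATES

Rescale so that the least distance between sensors lies in $(2\sqrt d,4\sqrt d\,]$. Let $m$ be the least integer with $2^m\ge b^{1/s}$. Then $m\ge2$ and $2^m=O(\rho^{1/s})$.

The construction depends on two powers of two $\lambda\ge\mu\ge2$, an integer $m_0\in[0,m]$, and a *shift* $\sigma\in\{0,\dots,\lambda2^m-1\}$. For $i\ge0$, an *$i$-cell* is a cube

$$\prod_{j=1}^d\,[\,\sigma+2^iz_j,\ \sigma+2^i(z_j+1)),\qquad z\in\mathbb Z^d .$$

Translate $V$ so that all coordinates lie in $[\lambda2^m,(\lambda+n)2^m]$. Then, for every shift, $V$ lies in one cell of level $O(m+\log(\lambda+n))$.

Suppose that $\sigma$ is uniformly distributed and $2^i\le\lambda2^m$. In each coordinate, at most $|uv|+1\le2|uv|$ integers separate two sensors $u$ and $v$. Hence

$$\Pr(u\text{ and }v\text{ lie in different }i\text{-cells})\le2d\,|uv|/2^i. \tag{8}$$

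Call two sensors *$i$-close* if the closures of their $i$-cells intersect. Sensors at distance at most $2^i$ are $i$-close. In turn, $i$-close sensors are $(i+1)$-close and are at distance at most $2\sqrt d\,2^i$. In particular, distinct sensors are never 0-close.

For $i<m_0$, an *$i$-box* is a cell of side $\lambda2^i$. For $m_0\le i<m$, the only $i$-box is the whole space. Given an edge set $F$, define a graph $\Gamma_i(F)$ on $V$ as follows. Two sensors are adjacent if they lie in the same $i$-box and are either $i$-close or joined by an edge of $F$. Let $k_i(F)$ be its number of components, and put

$$\Phi(F)=W(F)+\sum_{i=0}^{m-1}p_i\,\bigl(k_i(F)-1\bigr),\qquad p_i=2\bigl(\sqrt d\,2^{i+2}\bigr)^s .$$

The set $F$ need not be connected. The second term pays for completing it.

**Lemma 3.** *From every edge set $F$, we can construct a spanning tree $T$ with $W(T)\le\Phi(F)$ in time polynomial in $n$ and $m$.*

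*Proof.* Let $G_i$ consist of $F$ and all $i$-close pairs, regardless of boxes. Then $F=G_0\subseteq G_1\subseteq\dots\subseteq G_m$, and $G_m$ contains $P$. For $i<m$, the graph $G_i$ contains $\Gamma_i(F)$ and so has at most $k_i(F)$ components.

Start with $F$. If the current graph has the same components as $G_i$, adding at most $k_i(F)-1$ pairs of $(i+1)$-close sensors gives it the components of $G_{i+1}$. Each added edge has weight at most $p_i/2$ and increases $W$ by at most $p_i$. After $m$ steps the graph is connected, and any of its spanning trees will do. □

We now restrict $F$. The *class* of a pair $e$ is the integer $i$ with $2^{i-1}<|e|\le2^i$. Put $\nu=\lceil\log(2\sqrt d)\rceil$. Every class $i$ is at least $\nu$, and an $(i-\nu)$-cell has diameter at most $2^{i-1}$.

The *type* of $e$ consists of its class $i$ and the unordered pair of $(i-\nu)$-cells containing its ends. These two cells are distinct. The pair $e$ is *local* if its ends lie in one cell of side $\mu2^{\min\{i,m\}}$. An edge set is *admissible* if it consists of local pairs of distinct types. The auxiliary problem is

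$$\Phi(F)\to\min_{F\text{ admissible}}. \tag{9}$$

Let $\ell(T)$ denote the total length of a tree $T$. Among the optimal solutions to Problem (1), choose $T^*$ with the least total length.

**Lemma 4.** *For every shift, the edges of $T^*$ have distinct types.*

*Proof.* Suppose that distinct edges $uv$ and $u'v'$ of class $i$ have the same type, with $u,u'$ in one cell and $v,v'$ in the other. Remove $uv$. The walk $u,u',v',v$ joins the two resulting components, and $u'v'$ remains in the tree. Hence one of the pairs $uu'$ and $vv'$ joins these components. Add this pair.

Its length is at most $2^{i-1}$, while each of its ends had a longer edge in $T^*$. So $W$ does not increase and the total length decreases, a contradiction. □

**Lemma 5.** *The set $F_\sigma$ of local edges of $T^*$ is admissible, and $W(F_\sigma)\le W^*$. For a uniformly distributed shift,*

$$\mathbf E\,\bigl[\Phi(F_\sigma)-W(F_\sigma)\bigr]=O\Bigl(\frac{W^*}{\mu}+\frac{\ell(T^*)}{\lambda}\sum_{i<m_0}2^{i(s-1)}\Bigr). \tag{10}$$

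*Proof.* The first statement follows from Lemma 4 and the inclusion $F_\sigma\subseteq T^*$. Since $T^*$ is connected, $k_i(F_\sigma)-1$ is at most the number of its edges missing from $\Gamma_i(F_\sigma)$. Charge $p_i$ to each such edge. An edge $e$ can be missing for two reasons.

First, its ends may lie in different $i$-boxes, which requires $i<m_0$. By (8), the expected total charge of this kind to $e$ is at most

$$\sum_{i<m_0}p_i\,\frac{2d|e|}{\lambda2^i}=O\Bigl(\frac{|e|}\lambda\sum_{i<m_0}2^{i(s-1)}\Bigr).$$

Second, $e$ may be nonlocal while its ends are not $i$-close. Let $j$ be the minimum of $m$ and the class of $e$. Then $i<j$, since $|e|>2^i$. By (8) and the inequality $2^j<2|e|$, the expected total charge of this kind is at most

$$\frac{2d|e|}{\mu2^j}\sum_{i<j}p_i=O\Bigl(\frac{|e|\,2^{j(s-1)}}{\mu}\Bigr)=O\Bigl(\frac{|e|^s}\mu\Bigr).$$

Summing over $e\in T^*$ and using (2), we obtain (10). □

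## 3. AN EXACT ALGORITHM FOR THE AUXILIARY PROBLEM

Fix the shift. We first turn (9) into a problem with one connectivity constraint. For $Z\subseteq V\times\{0,\dots,m-1\}$, let $L(F,Z)$ consist of disjoint copies of $\Gamma_0(F),\dots,\Gamma_{m-1}(F)$, called *layers*, and a root. The copy of a sensor $v$ in layer $i$ is $(v,i)$, and the root is adjacent to the elements of $Z$.

This graph is connected exactly when $Z$ meets every component of every layer. Up to the additive constant $\sum_i p_i$, Problem (9) therefore becomes

$$W(F)+\sum_{(v,i)\in Z}p_i\to\min,\qquad F\text{ admissible},\quad L(F,Z)\text{ connected}. \tag{11}$$

The *trace* of $F$ on a cell $Q$ is the set of its edges with exactly one end in $Q$. Every edge leaves the 0-cells of its ends, and two edges of the same type leave a common cell. Thus $F$ is admissible if and only if all its traces are admissible.

Consider a cell $Q$ and an admissible trace $X$ on it. In each layer $i$, group the copies of the sensors of $Q$ by their $i$-cells. Each group is a clique of $L(F,Z)$. Call a group a *port* if one of its sensors is an end of an edge of $X$, or is $i$-close to a sensor outside $Q$ in the same $i$-box. Every edge of a layer that leaves $Q$ starts in a port.

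Let $B$ be the number of nonempty $i$-cells touching the boundary of a cell of side $\lambda2^i$, summed over $m_0\le i<m$. Put

$$w=\lambda^{d-1}+m^2\mu^{d-1}+B .$$

**Lemma 6.** *Every cell has $2^{O(w)}$ admissible traces, and $O(w)$ ports for each of them.*

*Proof.* Let $Q$ be a $j$-cell. If a local pair of class $i$ leaves $Q$, then $\mu2^{\min\{i,m\}}>2^j$, and the length of the pair is at most $\sqrt d\,\mu2^m$. Hence

$$j-\log\mu<m,\qquad j-\log\mu<i\le m+\log\mu+\nu. \tag{12}$$

Its inner end lies within $2^i$ of the boundary of $Q$, and its outer end lies within $2^i$ of the inner one. So such pairs of class $i$ have $O(1+2^{(j-i)(d-1)})$ types. Summing over (12), we get $|X|=O(\mu^{d-1}+m)$ for every admissible trace $X$.

A 0-cell contains at most one sensor, so a type of class $i$ contains at most $2^{2di}$ pairs. Write $i=j-\log\mu+t$. By (12), $t\ge1$ and $i<m+t$. The logarithm of the number of admissible traces is therefore at most

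$$\sum_i O\bigl(i\,(1+2^{(j-i)(d-1)})\bigr)=O\Bigl((m+\log\mu)^2+\mu^{d-1}\sum_{t\ge1}\frac{m+t}{2^{t}}\Bigr)=O(m^2\mu^{d-1}).$$

At most $m|X|=O(m^2\mu^{d-1})$ ports contain ends of edges of $X$. Each layer $i\ge j$ has at most one group. Every remaining port belongs to a layer $i<j$ and to an $i$-cell touching the boundary of $Q$.

The layers with $2^{j-i}<\lambda$ give at most $\sum_i 2d\,2^{(j-i)(d-1)}=O(\lambda^{d-1})$ such ports. If $2^{j-i}\ge\lambda$, then $Q$ is a union of cells of side $\lambda2^i$. For $i<m_0$ these are $i$-boxes, so there are no such ports. For $i\ge m_0$ the ports are counted by $B$. Lemma 6 is proved. □

A *partial solution* $S$ in $Q$ consists of a set of edges, each with an end in $Q$, and a set of copies of sensors of $Q$ to be joined to the root. We require that the traces on $Q$ and on all its subcells be admissible. The *cost* of $S$ is the sum of the payments of the sensors of $Q$ and of the numbers $p_i$ over the chosen copies.

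Suppose that the restriction to $Q$ of a solution to (11) is replaced by another partial solution with the same trace on $Q$. Then $F$ remains admissible, the restrictions to cells disjoint from $Q$ do not change, and the objective changes by the difference of the costs. It remains to control connectivity, which we do by the rank method of [8].

A *coloring* of a graph containing the root is a map of its vertices to $\{0,1\}$ that is constant on components and vanishes at the root. The number of colorings is odd if and only if the graph is connected.

A partial solution $S$ determines the subgraph $L_S$ induced by the root and the copies of the sensors of $Q$. Every coloring of $L_S$ is constant on each port. For an assignment $\chi$ of colors to the ports, let $\varphi_S(\chi)$ be the parity of the number of colorings of $L_S$ agreeing with $\chi$. This parity is easy to compute: it equals 1 exactly when such a coloring exists and every component contains the root or a port. We regard $\varphi_S$ as a vector over $\mathrm{GF}(2)$ with $2^{O(w)}$ coordinates.

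The algorithm builds a list of partial solutions for every nonempty cell.

*Initial step.* For each nonempty 0-cell, list all partial solutions. Each consists of an admissible trace and a subset of the $m$ copies of its sensor.

*General step.* Take a cell $Q$ whose nonempty subcells of the previous level have been processed. Choose one element from each of their lists in all possible ways. Retain the union if the chosen elements agree on the edges between these subcells and the trace on $Q$ is admissible. For each trace separately, scan the unions in order of nondecreasing cost. Put $S$ on the list of $Q$ if $\varphi_S$ lies outside the linear span of the vectors already listed for that trace.

*Final step.* In the cell containing $V$, output the cheapest listed $S$ for which $L_S$ is connected.

**Lemma 7.** *The algorithm solves Problem* (9) *in time $2^{O(w)}n^{O(1)}$.*

*Proof.* By Lemma 6, every list has $2^{O(w)}$ elements. A general step combines at most $2^d$ lists and performs Gaussian elimination in dimension $2^{O(w)}$. There are $O(n(m+\log(\lambda+n)))$ cells to process. This gives the running time.

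We show by induction on $j$ that some optimal solution to (11) has all its restrictions to nonempty $j$-cells on the lists. This is clear for $j=0$. Take such a solution for level $j-1$, and let $S$ be its restriction to a nonempty $j$-cell $Q$. Then $S$ is among the unions formed at $Q$. If it is not listed, then

$$\varphi_S=\varphi_{S_1}+\dots+\varphi_{S_r}$$

for some listed $S_1,\dots,S_r$ with the same trace and no greater cost.

Keep the trace and the rest of the solution fixed, and substitute any $S'$ with this trace for $S$. All edges leaving $L_{S'}$ start at the root or in ports. Hence the parity of the number of colorings of the whole graph equals

$$\sum_\chi\varphi_{S'}(\chi)\,\psi(\chi),$$

where $\psi(\chi)$ counts the extensions of $\chi$ to the remaining vertices and does not depend on $S'$. This sum equals 1 for $S'=S$. By linearity, it equals 1 for one of $S_1,\dots,S_r$. Substituting that element preserves connectivity and optimality. Doing so for each $j$-cell in turn completes the induction. □

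## 4. ACCURACY AND RUNNING TIME OF THE APPROXIMATE ALGORITHMS

Take $\varepsilon\in(0,1)$. Let $\mu$ be the least power of two exceeding $A/\varepsilon$, where $A=A(d,s)$ is a sufficiently large constant. We make two choices of the remaining parameters.

First put $m_0=m$, so that $B=0$, and let $\lambda$ be the least power of two with $\lambda\ge\mu2^{m(s-1)}$. All lengths exceed 1, so (2) gives $\ell(T^*)\le W^*$. The right side of (10) is then $O(W^*/\mu)$. Consequently, $\Phi(F_\sigma)\le(1+\varepsilon)W^*$ for some shift.

Solve (9) for all shifts, apply Lemma 3, and keep the best tree. Since $s>1$, we have $m^2=O(2^{m(s-1)(d-1)})$, whence

$$w=O(\lambda^{d-1})=O\bigl(\rho^\theta/\varepsilon^{d-1}\bigr).$$

The number of shifts is $\lambda2^m=2^{O(w)}$. We have obtained

**Theorem 2.** *For fixed $d\ge3$ and $s>1$ and every $\varepsilon\in(0,1)$, a deterministic algorithm constructs a $(1+\varepsilon)$-approximate solution to Problem* (1) *in time*

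$$2^{O((b/a)^\theta/\varepsilon^{d-1})}\,n^{O(1)}.$$

Now let $\varepsilon$ be fixed and the spread arbitrary. We first make the spread polynomial. Put $h=\varepsilon b^{1/s}/n$, and choose an inclusion-maximal set $V'\subseteq V$ with all distances greater than $h$. Map each sensor to a nearest point of $V'$, which is within distance $h$.

The image of $T^*$ is connected, and its edges lengthen by at most $2h$. By the Minkowski inequality, the optimum for $V'$ is at most

$$\bigl((W^*)^{1/s}+2hn^{1/s}\bigr)^s\le(1+2\varepsilon)^sW^*.$$

Conversely, joining the omitted sensors to their images extends any tree on $V'$ at cost at most $2nh^s\le2\varepsilon W^*$. The image of $P$ shows that the edge lengths of the minimal span of $V'$ lie in $(h,b^{1/s}+2h]$. After decreasing $\varepsilon$ by a constant factor, it thus suffices to treat instances with at most $n$ sensors and $m=O(\log n)$.

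Rescale such an instance as in Section 2, and put $\bar\ell=n^{1-1/s}(2C)^{1/s}$. By (2) and the Hölder inequality, both $\ell(T^*)$ and $\ell(P)$ are at most $\bar\ell$. Let $\lambda$ be the least power of two with

$$\lambda\ge\mu\,n^{(s-1)/(d(s-1)+1)},$$

and let $m_0$ be the number of indices $i\in\{0,\dots,m-1\}$ with $2^i<\bar\ell/\lambda^d$. The second term in (10) is then

$$O\Bigl(\frac{\bar\ell^{\,s}}{\lambda^{d(s-1)+1}}\Bigr)=O\Bigl(\frac C\mu\Bigr)=O\Bigl(\frac{W^*}\mu\Bigr).$$

To estimate $B$, choose for each $i$, independently of the shift, a maximal set $Y_i$ of sensors with all distances greater than $2^i$. A closed walk around $P$ has length at most $2\bar\ell$, so $|Y_i|\le1+2\bar\ell/2^i$.

Every $i$-cell counted by $B$ contains a sensor within $2^i$ of some $y\in Y_i$. This $y$ lies within $2^{i+1}$ of a hyperplane bounding the cells of side $\lambda2^i$. For a given $y$, that event has probability $O(1/\lambda)$, and $y$ accounts for $O(1)$ cells. Therefore,

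$$\mathbf E\,B=O\Bigl(\frac1\lambda\sum_{m_0\le i<m}\Bigl(1+\frac{\bar\ell}{2^i}\Bigr)\Bigr)=O(m+\lambda^{d-1}).$$

Both $B$ and $\Phi(F_\sigma)-W(F_\sigma)$ are nonnegative. By the Markov inequality, for some shift neither exceeds three times its expectation. For this shift, $\Phi(F_\sigma)\le(1+\varepsilon)W^*$ and $B\le A'(m+\lambda^{d-1})$ with a constant $A'=A'(d)$.

Compute $B$ for every shift. Solve (9) only for the shifts satisfying the last inequality, apply Lemma 3, and keep the best tree. Since

$$\frac{(d-1)(s-1)}{d(s-1)+1}=\frac\theta{1+\theta},$$

these shifts have $w=O(n^{\theta/(1+\theta)}+\log^2n)$. This proves

**Theorem 3.** *For fixed $d\ge3$, $s>1$, and $\varepsilon>0$, and for arbitrary $b/a$, a deterministic algorithm constructs a $(1+\varepsilon)$-approximate solution to Problem* (1) *in time $2^{O(n^{\theta/(1+\theta)})}$. The constant in the exponent depends on $d$, $s$, and $\varepsilon$.*

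## 5. PARTICULAR CASES

We can now locate the spread at which polynomial approximation schemes cease to exist.

**Corollary 1.** *Fix $d\ge3$, $s>1$, and $\delta>0$.*

(a) *The instances with $b/a=O((\log n)^{1/\theta})$ admit a polynomial approximation scheme.*

(b) *Under Hypothesis* H, *the instances with $b/a\le(\log n)^{(1+\delta)/\theta}$ admit no polynomial $(1+\varepsilon_0)$-approximate algorithm.*

(c) *For the instances with $b/a\le n^\delta$, constructing a $(1+\varepsilon_0)$-approximate solution is NP-hard.*

*Proof.* In case (a), Theorem 2 gives the running time $n^{O(1/\varepsilon^{d-1})}$.

For (b) and (c), apply Lemma 2 with $M=\max\{2,\lceil K^{1/(s-1)}\rceil\}$. Then $\rho=O(N^{1/\theta})$, and (7) holds with $\varepsilon=\varepsilon_0$ for every $q$.

For (b), choose $\gamma$ with $1/(1+\delta)<\gamma<1$ and put $q=2^{\lceil N^\gamma\rceil}$. For large $N$,

$$(\log n)^{(1+\delta)/\theta}\ge N^{\gamma(1+\delta)/\theta}\ge\rho .$$

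Since $n=2^{O(N^\gamma)}$, a polynomial algorithm would distinguish the cases in (6) in time $2^{O(N^\gamma)}$.

For (c), put $q=\lceil\rho^{1/\delta}\rceil$. Then $\rho\le n^\delta$, and the reduction is polynomial. □

In three-dimensional space, the critical power of the logarithm is $1/\theta=s/(2s-2)$. It equals 1 for $s=2$ and $2/3$ for $s=4$.

**Remark 2.** The proofs of Theorems 2 and 3 remain valid for $d=2$. Lemma 1 needs a third dimension, and we make no claim of optimality in the plane. The case $s=1$ is not covered by our results.

## 6. CONCLUSIONS

For sensors in $\mathbb R^d$ with $d\ge3$ and energy losses given by a power $s>1$ of the distance, we determined how the cost of approximation depends on the interval $[a,b]$ of edge weights in the minimal span. Accuracy $1+\varepsilon$ is attainable in time $2^{O((b/a)^\theta/\varepsilon^{d-1})}n^{O(1)}$, where $\theta=(d-1)(1-1/s)$. For fixed $\varepsilon$, it is also attainable in time $2^{O(n^{\theta/(1+\theta)})}$. Under Hypothesis H, none of the three powers can be decreased, and $1/\theta$ is the greatest power of $\log n$ that can be allowed in $b/a$ while retaining a polynomial approximation scheme.
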